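# Conditional Error Control without Priors or Feedback: Auditable E-Values and the Long-Run Price of Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** E-values bound the risk of post-hoc decisions, but only on average over all possible data. We ask when such bounds can also hold *conditionally*, on each of countably many pre-specified selections from a sequence of studies. The studies may be unrelated, and their truths may be chosen adversarially and are never revealed.

Suppose each e-collection has an *audit*, a condition met by simple-null and permutation tests, universal inference, and standard e-posteriors. Then an explicit online deflation, costing at most $1/e$ nats per study in the limit, turns the reciprocal e-value into a conditional Type-I error bound, up to square-root fluctuations and logarithmic terms. A similar guarantee holds for post-hoc losses of controlled growth.

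For general dominated models with bounded losses and a totally bounded set of statements, we determine the exact long-run cost of conditional validity. For bounded e-collections of mean one we also determine the minimax rate, up to constants and an additive $T^{-1/2}$ term. After $T$ studies the error has order $1/\sqrt{\log T}$ for the standard normal confidence interval, against $O(\sqrt{\log T/T})$ for Grünwald's normal e-collection with a fixed cap.

---

A statistician attaches a data-dependent level $\hat\alpha$ to each of her tests. Her readers would like to take this number at face value:

$$\text{among the studies with }\hat\alpha\le\alpha_0,\text{ at most a fraction }\alpha_0\text{ have a true null.}\tag{1}$$

Neither a p-value nor the reciprocal of a fixed e-variable has this property: if all nulls are true, the fraction is 1. Grünwald [1] showed that e-values support a weaker, *quasi-conditional* guarantee, in which the loss function may depend on the data but the risk is evaluated unconditionally. He regards (1) as available only to a Bayesian whose priors can be trusted. In [2] he names a better understanding of the weaker guarantee as the main open problem.

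Behind this lies Fisher's objection to Neyman [3]. An error rate over all studies says little to a reader who can recognize a subset on which the rate is different. We determine what it costs to meet this objection in Neyman's own setting: a long run of unrelated problems, with no prior and no knowledge of which past decisions were wrong.

**Conditional E-Values.** The obstacle is that errors are invisible, so one cannot see which subsets need correcting. For many e-variables, however, the expected hidden loss on any subset can be bounded by an observable quantity, computed through a kernel that we call an audit. Theorem 1 uses audits to deflate the e-values online. The deflated values remain e-values, and their reciprocals satisfy (1) in the limit whenever the number of selected studies outgrows $\log T$. This holds for countably many overlapping selections at once, and the cost does not grow with their number.

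**The Price in General.** Without an audit, conditioning may be expensive. For bounded problems, Theorem 2 gives the exact price. It is the cost of making only those statements that are acceptable to a group of Bayesians whom the data cannot tell apart. Theorem 3 gives the finite-horizon rate. Together they show that e-posteriors can be much easier to condition than classical confidence intervals.

**Technical Contribution and Contents.** Section 1 sets up the problem and defines audits. Section 2 states the theorems, Section 3 applies them to intervals, and Section 4 discusses earlier work. The longer proofs are in the Supporting Information Appendix (SI).

**Caveats.** The selection rules must be specified in advance, although they may use covariates, past studies, the current data and the current report. Post-hoc losses need no such specification. The conditional guarantees concern totals over many studies, and our constants are not tuned for practice. The strategies in Theorems 2 and 3 are not explicit.

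## 1 Inductive Behavior under Selection

### 1.1 Studies and Selection Rules

A *study* consists of a sample space $\mathcal Y$, a model $\mathcal P$ and an *e-collection*: measurable functions $S_P:\mathcal Y\to[0,\infty)$ with $\mathbf E_P[S_P]\le1$ for all $P\in\mathcal P$. With a parameter of interest $\theta=\phi(P)$, we take $S_P=S_\theta$. Two special cases recur:

- A *test* with e-variable $S$ has $S_P=S$ under the null and $S_P=0$ under the alternative.
- A $(1-\alpha)$-confidence set $C(Y)$ has $S_\theta=\mathbf 1\{\theta\notin C(Y)\}/\alpha$.

By [1], a rule $\delta$ for post-hoc losses $L_b$ is Type-I risk safe exactly when it is *compatible* with some e-collection, meaning $L_b(\theta,\delta_b(y))\le S_\theta(y)$ for all $b,\theta,y$. So $S_P(Y)$ bounds the loss however $b$ is chosen, even by someone who knows $P$.

Round $j=1,2,\dots$ proceeds as follows.

1. Nature, knowing the entire past, announces a study and secretly picks $P_j$ from its model.
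2. Data $Y_j\sim P_j$ are published.
3. The statistician publishes a possibly randomized *report* $R_j\ge0$.

The value $X_j=S_{P_j}(Y_j)$ is never revealed, and $R_j$ is the statistician's assessment of it. The quasi-conditional guarantee corresponds to always reporting 1. We write $\mathbf E_j$ for expectation given everything that precedes the draw of $Y_j$.

A *selection rule* supplies in each round a measurable function $s_j(y,r)\in[0,1]$. This function is determined by the public past and the announcement, which may include covariates. We abbreviate $s_j(Y_j,R_j)$ to $s_j$. Given rules $s^1,s^2,\dots$, the aim is to keep $\sum_js_j^kX_j$ approximately below $\sum_js_j^kR_j$ for every $k$, using small reports.

To avoid measurable selection issues, we assume that the announced study, together with its list $(s_j^k)_k$, comes from a countable set.

### 1.2 Audits

**Definition 1.** An *audit* for a study is a sub-probability kernel $Q$ from $\mathcal Y$ to itself such that, for all $P\in\mathcal P$ and all measurable $f\ge0$,

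$$\mathbf E_P[f(Y)S_P(Y)]\le\mathbf E_P[Qf(Y)],\qquad Qf(y)=\int f(y')\,Q(y,dy').\tag{2}$$

It is *exact* if equality always holds.

Thus the tilted measure $S_P\cdot P$ must be dominated by a garbling of $P$ that does not depend on $P$. Capping an e-collection preserves (2).

**Example 1 (Tests).** Suppose that, given a statistic $U$, all null distributions have the same conditional law $P_0(\cdot\mid U)$, and that $S$ has conditional mean at most 1 under it. Then
$$Q(y,dy')=S(y')\,P_0(dy'\mid U=U(y))$$
is an audit. This covers every simple null, permutation tests, and scale-invariant e-variables for the t-test null $N(0,\sigma^2)$, where $U=\|Y\|$. It also covers any calibrated p-value that is exactly uniform under the null, if the p-value is taken as the data.

**Example 2 (Savage–Dickey and Universal Inference).** Let $S_\theta=q/\sup_{\phi(P)=\theta}p$ for a density $q$, with the supremum assumed measurable. Then drawing from $q$ is an audit. This includes the Savage–Dickey e-posterior [2]. For the split likelihood ratio [4], an audit keeps the first part of the data and redraws the second part from the fitted density.

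**Example 3 (Location Families).** Let $Y$ have positive density $p(y-\theta)$, and let
$$S_\theta(y)=\frac{\int p(y-\theta-u)\,W(du)}{p(y-\theta)}.$$
Adding an independent $u\sim W$ to the data is an exact audit. The normal e-collection of [1, Example 4] has this form, with $Y$ the sample mean and $W$ a two-point distribution.

## 2 Mathematical Results

### 2.1 Auditable Studies

Fix constants $1\le M_1\le M_2\le\cdots$. For a rule index $k$, a time $T$ and $\delta\in(0,1)$, put

$$\Lambda=\log\frac{200k^2T^2M_T}{\delta},\qquad \Delta(A)=31\sqrt{AM_T\Lambda}+64M_T\Lambda .$$

In this subsection all sums run over $j\le T$.

**Theorem 1.** *Suppose every study is announced with an audit. Let $t^1,t^2,\dots$ be selection rules with $r\,t_j^k(y,r)\le M_j$. There is an explicit strategy, not depending on $T$ or $\delta$, with the following properties however Nature behaves.*

1. *Surely, $\sum R_j\le T+2$ for all $T$.*
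2. *With probability at least $1-\delta$, for all $k$ and $T$,*
$$\sum\min\{t_j^kX_j,M_j\}\le A+\Delta(A),\qquad\text{where }A=\sum t_j^kR_j .$$
3. *If the audits are exact, then on the same event $A\le\sum\mathbf E_j[t_j^kX_j]+\Delta(A)$.*

The reports therefore average asymptotically to at most the unconditional bound 1. Part 2 says that they cover the hidden loss on every selection. Part 3 says that, with exact audits, they overstate it on none.

Now put $m_j=\max\{1,R_j\}$ and divide the $j$th e-collection by $m_j$. The result is again an e-collection, so each study keeps the guarantee of [1]. Since $\log\max\{1,r\}\le r/e$, the evidence given up satisfies

$$\sum\log m_j\le (T+2)/e .\tag{3}$$

**Corollary 1 (A Conditional Roving $\alpha$).** *Let the studies be audited tests with observed e-values $S_j$. Let $H_j$ indicate that the $j$th null is true, and put $\hat\alpha_j=\min\{1,m_j/S_j\}$. For any selection rules $s^1,s^2,\dots$ there is a strategy satisfying (3) such that, with probability at least $1-\delta$, for all $k$ and $T$,*

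$$\sum s_j^kH_j\le A+31\sqrt{A\Lambda}+64\Lambda,$$

*where $A=\sum s_j^k\hat\alpha_j$ and $\Lambda=\log(200k^2T^2/\delta)$.*

*Proof.* Apply Theorem 1 with $M_j=1$, taking $t^k=s^k/S$ where $\hat\alpha<1$ and $t^k=0$ elsewhere. Where $\hat\alpha<1$ we have $t^k\le1$, $t^kR\le s^k\hat\alpha$ and $t^kX=s^kH$. Elsewhere $H\le\hat\alpha$. ∎

Take the rule $\mathbf 1\{\hat\alpha\le\alpha_0\}$, and let $N$ be the number of studies it selects. Then (1) holds almost surely in the limit whenever $N/\log T\to\infty$. The list may also contain narrow bands of $\hat\alpha$, single laboratories, ranges of effect size, and all their intersections. A Bayesian with a correct prior would also see fluctuations of order $\sqrt A$.

**Corollary 2 (Conditional Risk under Post-Hoc Losses).** *For audited studies and any selection rules $s^1,s^2,\dots$ there is a strategy satisfying (3) with the following property. With probability at least $1-\delta$, for all $k$ and $T$ and all losses $0\le L_j\le\min\{X_j/m_j,M_j\}$,*

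$$\sum s_j^kL_j\le N+\Delta(N),\qquad\text{where }N=\sum s_j^k .$$

*Proof.* Take $t^k=s^k/\max\{1,r\}$. Then $t_j^kR_j\le s_j^k$ and $s_j^kL_j\le\min\{t_j^kX_j,M_j\}$. ∎

This covers every decision compatible with the deflated e-collection, with stakes up to $M_j$ chosen in any way at all. Three remarks show what can be improved and what cannot.

*The constant $1/e$ is optimal in Corollary 2.* Let all nulls be simple and true, with $S=e$ with probability $1/e$ and $S=0$ otherwise. Select the studies with $S>0$. On these, $e/m_j$ must average to at most $1+o(1)$. By Jensen's inequality, $\log m_j$ then averages to at least $1-o(1)$ on a fraction $1/e$ of all studies.

*The cost can be made arbitrarily small if only the long-run guarantee is wanted.* For $0<\beta<1$, use $m_j=\max\{\beta,R_j\}$ and $t^k=\beta s^k/\max\{\beta,r\}$. Then $\sum m_j\le(1+\beta)T+2$, and the error term is at most $\Delta(N)/\beta$.

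*Some limit on the stakes is necessary, even without selection.* Test true nulls independently at exact level $1/b_j$ with stake $b_j=(j+2)\log(j+2)$. Every study has risk 1. Yet errors occur infinitely often by Borel–Cantelli, so the average loss has limit superior $\infty$. The appeal to the strong law in the appendix of [1] thus needs an additional condition.

### 2.2 The Exact Price of Conditioning

We now drop the audit and allow general statements in place of reports. Let $\mathcal C$ be a countable class of studies, each dominated by a $\sigma$-finite measure $\nu$. Each study has a set $\mathcal A$ of *statements*. A statement $a$ has a hidden *excess loss* $D_P(y,a)\in[-M,M]$ and an observable *cost* $c(y,a)\in[0,M]$, both measurable in $y$. We assume that:

- some statement has $D_P\le0$ everywhere, for all $P$;
- $\mathcal A$ is totally bounded for the uniform distance between the pairs $(D,c)$, as it is when $\mathcal A$ is finite.

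We give $\mathcal A$ the Borel sets of this distance. Selection rules are now functions of $(y,a)$.

Reports on an e-collection bounded by $M$ are the case $\mathcal A=[0,M]$, $D=S_P(y)-a$, $c=a$. For a finite stock of intervals, take $D=\mathbf 1\{\theta\notin a\}-\alpha$ and let $c$ be the capped length. For a finite stock of menus $a=(a_b)_b$ in the setting of [1], take $D=\sup_bL_b(\theta,a_b)-1$.

Write $a_j$ for the statement in round $j$, and $D_j$, $c_j$ for its excess loss and cost. A strategy is *conditionally valid* for a family of rules if, however Nature picks studies from $\mathcal C$ and distributions from their models,

$$\limsup_{T\to\infty}\frac1T\sum_{j\le T}s_j^kD_j\le0\quad\text{almost surely, for every }k.$$

Priors enter only to express the answer. For a finitely supported prior $\pi$ on $\mathcal P$, let $P_\pi$ be the marginal, with density $p_\pi$. Let $d_\pi(y,a)$ be the posterior mean of $D_P(y,a)$. Where $p_\pi(y)=0$, take the posterior to be $\pi$. Put $h^2(\pi,\pi')=1-\int\sqrt{p_\pi p_{\pi'}}\,d\nu$ and

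$$V_K(\varepsilon,\tau)=\sup\ \mathbf E_{Y\sim P_{\pi_0}}\Big[\inf\big\{c(Y,a):\ d_{\pi_k}(Y,a)<\tau\text{ for }k=1,\dots,K\big\}\Big].$$

The supremum is over studies in $\mathcal C$ and priors $\pi_0,\dots,\pi_K$ with $h^2(\pi_k,\pi_0)\le\varepsilon$ for all $k$. Finally, let

$$V=\sup_{K\ge1,\ \tau>0}\ \lim_{\varepsilon\downarrow0}V_K(\varepsilon,\tau).$$

**Theorem 2.** *Under these assumptions, $V$ is the minimax long-run cost of conditional validity.*

1. *For every countable family of rules, some conditionally valid strategy has $\limsup_T\frac1T\sum_{j\le T}c_j\le V$ almost surely, however Nature behaves.*
2. *For every $v<V$ there are finitely many rules and a behavior of Nature under which every conditionally valid strategy has $\liminf_T\frac1T\sum_{j\le T}c_j\ge v$ with probability at least $1/2$.*

The formula involves only one study at a time, although Nature may adapt and need never repeat a study. For reports, let $x_\pi(y)$ be the posterior mean of $S_P(y)$. The inner infimum is then $(\max_kx_{\pi_k}-\tau)_+$, so

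$$V=\sup_K\ \lim_{\varepsilon\downarrow0}\ \sup\ \mathbf E_{P_{\pi_0}}\Big[\max_{1\le k\le K}x_{\pi_k}(Y)\Big].\tag{4}$$

Conditioning is free when $V\le1$. This is so for audited classes: apply Theorem 1 to $t^k=s^k\mathbf 1\{r<M\}$ and publish $\min\{R_j,M\}$.

### 2.3 The Number of Studies Needed

Consider reports on e-collections bounded by $M\ge1$, with $K$ rules, and define

$$\mathrm{err}_T=\frac1T\max\Big\{\sum_{j\le T}(R_j-1),\ \ \max_{k\le K}\sum_{j\le T}s_j^k(X_j-R_j)\Big\}.$$

Call a number $b$ *achievable* if, for any $K$ rules, some strategy has $\mathrm{err}_T\le b$ with probability at least $1-\delta$ against every Nature. Let $\mathrm{err}^*_T$ be the infimum of the achievable numbers. Put $\gamma_\pi=x_\pi p_\pi$, which is affine in $\pi$, and

$$\omega(\varepsilon)=\sup\big\{\|\gamma_\pi-\gamma_{\pi'}\|_1:\ \text{a study in }\mathcal C,\ h^2(\pi,\pi')\le\varepsilon\big\}.$$

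**Theorem 3.** *Let $K\ge2$, $\delta\le1/(50K)$ and $\varepsilon=\log(1/\delta)/T\le1$. Then*

$$\mathrm{err}_T^*\le22\,\omega(\varepsilon)+33M\sqrt\varepsilon .$$

*If $\mathbf E_P[S_P]=1$ for all $P$ in all studies, then also*

$$\mathrm{err}_T^*\ge\omega(\varepsilon)/48-M\sqrt\varepsilon .$$

## 3 E-Posteriors and Confidence Intervals Compared

### 3.1 The Normal E-Posterior Is Cheap to Condition

Take the e-collection of [1, Example 4], tuned to level $0.05$ and the actual sample size. It equals $e^{-\mu^2/2}\cosh(\mu Z)$, where $Z=\sqrt n(\hat\theta-\theta)$ and $\mu=\sqrt{2\log40}$. After deflation, a compatible interval for a post-hoc stake $b\ge1$ is

$$|Z|\le\frac\mu2+\frac{\log2b}{\mu}+\frac{\log m_j}{\mu}.$$

By (3), the last term has limiting average at most $1/(e\mu)<0.14$. At $b=20$, the guarantee of Corollary 2 therefore raises the average half-width from $2.72$ to at most $2.86$ standard errors. For this e-collection capped at a fixed $M$, Theorem 1 gives $\mathrm{err}_T^*=O(\sqrt{\log T/T})$ for fixed $K$ and $\delta$.

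### 3.2 Classical Intervals Are Not

For a confidence set, $\alpha R_j$ is a reported conditional probability of non-coverage. A small $\mathrm{err}_T$ means that these reports are nearly valid on every selection and average to little more than $\alpha$.

**Proposition 1.** *Let $Y\sim N(\theta,1)$ with $\theta\in\mathbb R$. Fix $\alpha\in(0,1)$, and fix $K$ and $\delta$ as in Theorem 3.*

1. *For the standard two-sided interval, $\mathrm{err}^*_T\asymp1/\sqrt{\log T}$.*
2. *No nonrandomized translation-equivariant confidence set of exact level $1-\alpha$ has $\mathrm{err}_T^*=O(T^{-c})$ for any $c>0$.*

This concerns reports on the given set. It does not rule out gaining validity by widening the set or by overstating its error rate.

**Example 4 (Binomial Intervals: A Positive Price).** Let $Y\sim\mathrm{Bin}(n,\theta)$ with $n$ fixed and $0<\theta<1$. Let $\alpha S_\theta(y)$ be the probability that a randomized confidence set of exact level excludes $\theta$. Suppose that, for some $y$, this vanishes on an open interval of $\theta$ but not identically.

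Then $\theta\mapsto S_\theta(y)p_\theta(y)$ is not a polynomial. Hence some finitely supported signed measure annihilates all polynomials of degree at most $n$, but not this function. Its normalized positive and negative parts are priors with $p_\pi=p_{\pi'}$ and $\gamma_\pi\ne\gamma_{\pi'}$. By (4),
$$V\ge\sum_y\max\{\gamma_\pi(y),\gamma_{\pi'}(y)\}>1.$$
A capped Savage–Dickey e-collection in the same model has $V\le1$.

**Example 5 (Unmodelled Selection: The Maximal Price).** Take the normal interval $Y\pm z$. Add to the data a variable $J\in[0,1)$ with an unrestricted conditional density given $Y$. It could be the judgment of someone who sees the data and has private knowledge of $\theta$.

Put equal prior mass on $\theta=\pm z$. The posterior probability $\beta(y)$ of non-coverage is then positive for almost all $y$. Under $\pi_k$, let $J$ be uniform on the cyclic arc of length $\beta(Y)$ starting at $(k-1)/K$ if the interval misses, and uniform on the complement otherwise.

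All the $\pi_k$ give the same law to $(Y,J)$. Moreover $\max_kx_{\pi_k}=1/\alpha$ whenever $\beta(Y)\ge1/K$. So $V=1/\alpha$, the cost of always reporting non-coverage probability 1. An informed party may thus set the stakes, but cannot in general be allowed to define the subsets.

## 4 State of the Art

**Conditional and Post-Hoc Inference.** Recognizable subsets in a single experiment were studied in [5, 6], and data-dependent frequentist error reports in [7, 8]. The developments of [1] in [9, 10] concern admissibility and axioms for unconditional guarantees.

**Selection and Empirical Bayes.** Online false discovery and false coverage methods [11, 12] give prior-free guarantees resembling (1) for one selected set. The e-value correction of [13] divides by the inverse selection frequency. Applied to a partition into $K$ subsets, it deflates by an average factor $K$, whereas the reports in Theorem 1 average to at most $1+2/T$ for countably many subsets.

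Compound decision theory [14, 15] competes with the best fixed rule in a repeated experiment. Frequentist local false discovery rates [16] and compound e-values [17] are the closest relatives of Corollary 1. They treat a batch of hypotheses. Bounding posterior quantities over all priors consistent with the marginal is developed for i.i.d. empirical Bayes in [18].

**Calibration.** When outcomes are revealed, forecasts can be calibrated on countably many selections [19, 20]. The proof of Theorem 1 borrows the zero-crossing device of defensive forecasting and multivalid learning [21, 22], and the multiplicative update of [23]. The audit is what allows these tools to work without outcomes.

For a repeated finite game with hidden payoffs, Perchet [24] characterized approachability in terms of observationally equivalent strategies of the opponent. That is the closest precursor of Theorem 2, which allows infinite models, changing studies and countably many rules.

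Hellinger moduli and their convex duals come from functional estimation [25, 26]. Optimizing a decision jointly with its estimators, as in SI B, follows the approach used for adversarial decision making in [27]. The logarithmic rate in Proposition 1 has the same source as in Gaussian deconvolution [28].

## 5 Discussion, Future Work, Conclusion

**What the Prior Was Needed For.** A conditional error statement depends on how often various truths occur. A Bayesian supplies these frequencies in advance. In audited problems, the published record bounds the hidden losses well enough, even when no stable frequencies exist. In other bounded problems, Theorem 2 measures exactly what the record cannot supply.

**Open Questions.** We do not know which growth-optimal e-variables for composite nulls have audits, or how much growth must be sacrificed to obtain one. It would also be useful to make the strategy of Theorem 2 efficient and to extend it to unbounded losses.

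**Conclusion.** For audited e-collections, one can keep post-hoc safety in each study and add conditional validity across studies, for at most $1/e$ nats per study in the limit. The limitation lies in selection on information outside the model, as Example 5 shows.

## References

1. P. Grünwald. Beyond Neyman–Pearson: e-values enable hypothesis testing with a data-driven alpha. *PNAS* 121, 2024. arXiv:2205.00901.
2. P. Grünwald. The e-posterior. *Phil. Trans. R. Soc. A* 381, 2023.
3. R. A. Fisher. *Statistical Methods and Scientific Inference*. 1956.
4. L. Wasserman, A. Ramdas, S. Balakrishnan. Universal inference. *PNAS* 117, 2020.
5. R. Buehler. Some validity criteria for statistical inferences. *Ann. Math. Statist.* 30, 1959.
6. G. Robinson. Conditional properties of statistical procedures. *Ann. Statist.* 7, 1979.
7. J. Kiefer. Conditional confidence statements and confidence estimators. *JASA* 72, 1977.
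8. J. Berger, L. Brown, R. Wolpert. A unified conditional frequentist and Bayesian test for fixed and sequential simple hypothesis testing. *Ann. Statist.* 22, 1994.
9. B. Chugg, T. Lardy, A. Ramdas, P. Grünwald. On admissibility in post-hoc hypothesis testing. arXiv:2508.00770.
10. N. Koning. Axioms for validity: from tests, e-values and p-values to decisions. arXiv:2605.28429.
11. D. P. Foster, R. Stine. α-investing: a procedure for sequential control of expected false discoveries. *JRSS B* 70, 2008.
12. A. Weinstein, A. Ramdas. Online control of the false coverage rate and false sign rate. *ICML*, 2020.
13. Z. Xu, R. Wang, A. Ramdas. Post-selection inference for e-value based confidence intervals. *Electron. J. Statist.* 18, 2024.
14. H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium*, 1951.
15. J. Van Ryzin. The sequential compound decision problem with m×n finite loss matrix. *Ann. Math. Statist.* 37, 1966.
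16. D. Xiang, J. Soloff, W. Fithian. A frequentist local false discovery rate. Preprint, 2025.
17. N. Ignatiadis, R. Wang, A. Ramdas. Asymptotic and compound e-values: multiple testing and empirical Bayes. Preprint, 2024.
18. N. Ignatiadis, S. Wager. Confidence intervals for nonparametric empirical Bayes analysis. *JASA* 117, 2022.
19. D. P. Foster, R. Vohra. Asymptotic calibration. *Biometrika* 85, 1998.
20. A. Sandroni, R. Smorodinsky, R. Vohra. Calibration with many checking rules. *Math. Oper. Res.* 28, 2003.
21. V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. *AISTATS*, 2005.
22. V. Gupta, C. Jung, G. Noarov, M. Pai, A. Roth. Online multivalid learning: means, moments, and prediction intervals. *ITCS*, 2022.
23. N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 2007.
24. V. Perchet. Approachability of convex sets in games with partial monitoring. *J. Optim. Theory Appl.* 149, 2011.
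25. D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.* 19, 1991.
26. A. Juditsky, A. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.* 37, 2009.
27. D. J. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.
28. R. Carroll, P. Hall. Optimal rates of convergence for deconvolving a density. *JASA* 83, 1988.
29. K. Fan. Existence theorems and extreme solutions for inequalities concerning convex functions or linear transformations. *Math. Z.* 68, 1957.

---

# Supporting Information Appendix

We use Ville's inequality, the Azuma–Hoeffding inequality, and the following standard facts about $h^2$. It is convex in each argument and subadditive over products, and $h^2\le\mathrm{TV}\le\sqrt2\,h$. The two error probabilities of any test between $T$-fold products sum to at least $\frac12(1-h^2)^{2T}$.

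## A Proof of Theorem 1

**The strategy.** For $k,i\ge1$ put $\eta_i=2^{-i}$ and $w_{ki}=2^{-i}/(k(k+1))$. Keep two accounts $W_{ki}^+$ and $W_{ki}^-$, each starting at $w_{ki}/2$. Let $W_j$ be the sum of all accounts after round $j$, so $W_0=1$.

Call $i$ *active* in round $j$ if $\eta_iM_j\le1/4$. Using the accounts at the start of the round, define

$$u(y,r)=\sum_k\sum_{i\text{ active}}\eta_i\,(W_{ki}^+-W_{ki}^-)\,t_j^k(y,r).$$

Then $|u|\le W_{j-1}$, and $|u(y,r)|\le W_{j-1}M_j/r\to0$ as $r\to\infty$.

Let $\zeta=1/(j(j+1)(j+2))$. Define a distribution $\rho_y$ of reports as follows.

- If $u(y,0)\le1$, report 0.
- Otherwise let $r$ be the smallest positive multiple of $\zeta$ with $u(y,r)\le1$. Randomize between $r-\zeta$ and $r$ so that $\int u(y,\cdot)\,d\rho_y=1$.

Draw $R_j\sim\rho_{Y_j}$. Put $\bar t^k(y)=\int t_j^k(y,r)\,\rho_y(dr)$ and

$$G_j^k=Q_j\bar t^k(Y_j)\in[0,1],\qquad F_j^k=\int r\,t_j^k(Y_j,r)\,\rho_{Y_j}(dr)\in[0,M_j].$$

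Both are observable. For active $i$, multiply $W_{ki}^\pm$ by $1\pm\eta_i(G_j^k-F_j^k)$. These factors are at least $3/4$, so all accounts stay positive.

**Part 1.** Write $\bar u(y)=\int u(y,\cdot)\,d\rho_y$. Summing the updates gives

$$W_j-W_{j-1}=Q_j\bar u(Y_j)-\int r\,u(Y_j,r)\,\rho_{Y_j}(dr).$$

Since $\bar u\le1$ everywhere, the first term is at most 1.

Assume inductively that $W_{j-1}\le j+1$. In the first case of the strategy, the integral is $0=R_j$. In the second case, if $q$ is the probability of the upper point $r$, the integral equals

$$(r-\zeta)+\zeta q\,u(Y_j,r)\ge R_j-\zeta(j+2).$$

In both cases,
$$W_j-W_{j-1}\le1-R_j+\frac1{j(j+1)}.$$
Summing gives

$$W_T+\sum_{j\le T}R_j\le T+2.\tag{5}$$

This closes the induction and proves Part 1.

**A comparison inequality.** Let $U_j,U_j'\in[0,M]$ and $\epsilon=\eta M\le1/4$. Suppose that
$$\prod_{j\le T}\big(1+\eta(U_j-U_j')\big)\le e^\Lambda.$$
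We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $(U_j-U_j')^2\le M(U_j+U_j')$. Therefore

$$\sum U_j\le\kappa\sum U_j'+\frac{M\Lambda}{\epsilon(1-\epsilon)},\qquad\kappa=\frac{1+\epsilon}{1-\epsilon}\le\frac53 .$$

Note that $\kappa^3\le1+15\epsilon$ and $(1+\kappa+\kappa^2)/(1-\epsilon)\le8$. So a chain of three such comparisons, leading from $U$ to $U'''$, gives

$$\sum U_j\le(1+15\epsilon)\sum U_j'''+8M\Lambda/\epsilon.\tag{6}$$

**Parts 2 and 3.** Consider the two chains

$$\min\{t_j^kX_j,M_j\}\ \to\ G_j^k\ \to\ F_j^k\ \to\ t_j^kR_j,$$

$$t_j^kR_j\ \to\ F_j^k\ \to\ G_j^k\ \to\ \mathbf E_j[G_j^k].$$

All entries lie in $[0,M_j]$. By (2),

$$\mathbf E_j[t_j^kX_j]=\mathbf E_{P_j}[\bar t^kS_{P_j}]\le\mathbf E_j[G_j^k],$$

with equality for an exact audit. Also $\mathbf E_j[F_j^k]=\mathbf E_j[t_j^kR_j]$.

So for each of the four outer links $U\to U'$, the product $\prod_j(1+\eta_i(U_j-U'_j))$ is a nonnegative supermartingale while $i$ is active. By Ville's inequality and $\sum w_{ki}=1$, with probability at least $1-\delta$ all these products stay below $4/(\delta w_{ki})$. We work on this event.

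For the two middle links, the products equal $2W_{ki}^\pm/w_{ki}$. By (5), these are at most $2(T+2)/w_{ki}$.

Fix $k$ and $T$, write $M=M_T$, and set
$$\epsilon^*=\min\{1/4,\sqrt{M\Lambda/A}\},$$
with $\epsilon^*=1/4$ if $A=0$. Since $A\le T+2$, we have $\epsilon^*\ge1/(4\sqrt T)$.

Choose $i$ with $\epsilon^*/2<\eta_iM\le\epsilon^*$. This index is active up to time $T$, and $1/w_{ki}\le16k^2M\sqrt T$. All six products are therefore at most
$$\frac{4(T+2)}{\delta w_{ki}}\le e^\Lambda.$$

Applying (6) to the first chain gives

$$\sum\min\{t_j^kX_j,M_j\}-A\le15\epsilon^*A+16M\Lambda/\epsilon^*\le\Delta(A),$$

which is Part 2.

For Part 3, put $\bar A=\sum\mathbf E_j[G_j^k]=\sum\mathbf E_j[t_j^kX_j]$. If $\bar A\ge A$ there is nothing to prove. Otherwise the second chain gives
$$A-\bar A\le15\epsilon^*\bar A+16M\Lambda/\epsilon^*\le\Delta(A).\qquad∎$$

## B The Key Lemma for Theorems 2 and 3

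Let $v,\sigma,\lambda\ge0$. Say that a study satisfies condition $\mathrm C(K,v,\sigma,\lambda)$ if it has a finite set $\mathcal A'\subseteq\mathcal A$ with the following property. For all priors $\pi_0,\dots,\pi_K$, some measurable $a:\mathcal Y\to\mathcal A'$ satisfies

$$\int c(y,a(y))\,dP_{\pi_0}\le v,$$

$$\int d_{\pi_k}(y,a(y))_+\,dP_{\pi_k}\le\sigma+\lambda h^2(\pi_k,\pi_0)\qquad(1\le k\le K).$$

**Lemma 1.** *Suppose all studies satisfy $\mathrm C(K,v,\sigma,\lambda)$. Put $L=\log(17K/\delta)$ and $E=10\lambda L+12M\sqrt{TL}$. For any $K$ rules there is a strategy such that, against every Nature, with probability at least $1-\delta$,*

$$\sum_{j\le T}c_j\le vT+E\qquad\text{and}\qquad\max_k\sum_{j\le T}s_j^kD_j\le\sigma T+E .$$

*Proof.* We may assume $v\le M$. We may also assume $L\le T$, since otherwise the claim is trivial. Put
$$\lambda'=\max\{\lambda,M\sqrt{T/L}\},\qquad\eta=\frac1{5\lambda'},$$
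so that $\eta M\le1/5$.

*Step 1: a bounded test function.* For densities $p$ and $q$, let $\psi=(p-q)/(p+q)$, with $0/0=0$. Put
$$\chi=\frac12\int\frac{(p-q)^2}{p+q}\,d\nu\ \ge\ h^2(p,q).$$
Then $\int\psi p=\chi$, $\int\psi q=-\chi$ and $\int\psi^2(p+q)=2\chi$. Since $e^x\le1+x+0.6x^2$ for $|x|\le1/2$,

$$\int e^{\psi/2}q\le1-h^2/5,\qquad\int e^{-\psi/2}p\le1-h^2/5.\tag{7}$$

*Step 2: one round.* Fix a study, its selection functions, and a probability vector $w=(w_0,\dots,w_K)$. Let $\mathcal Z$ be the set of tuples $z=(\rho,g_1,\dots,g_K)$, where $\rho$ is a Markov kernel from $\mathcal Y$ to $\mathcal A'$ and each $g_k$ maps $\mathcal Y$ to $[-\frac12,\frac12]$. This is a convex, weak\*-compact subset of a finite power of $L^\infty(\nu)$.

With $Y\sim P$ and $a\sim\rho_Y$, define

$$I_k(z,P)=\eta\big(\mathbf E[s^k(Y,a)D_P(Y,a)]-\sigma\big)+\mathbf E[e^{-g_k(Y)}],$$

$$J_0(z,P)=1+\eta\big(\mathbf E[c(Y,a)]-v\big),\qquad J_k(z,P)=\mathbf E[e^{g_k(Y)}].$$

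Extend these to priors by averaging over $P$. They are convex and weak\* lower semicontinuous in $z$. For the exponential terms, this follows from
$$\int e^gp=\sup_{|f|\le1/2}\int e^f(1+g-f)\,p.$$

We claim that some $z$ satisfies, for all $P\in\mathcal P$,

$$I_k(z,P)\le1\quad(1\le k\le K),\qquad\sum_{k=0}^Kw_kJ_k(z,P)\le1.\tag{8}$$

We use Fan's theorem [29] in the following form. Consider a family of real-valued, lower semicontinuous convex functions on a compact convex set. If every finite convex combination of them is at most 1 at some point, then there is one point at which all of them are at most 1.

First fix $\pi_0$, and let
$$\mathcal Z_0=\{z:J_k(z,\pi_0)\le1\text{ for }0\le k\le K\}.$$
A convex combination of the functions $I_k(\cdot,P)$ has the form $\sum_k\mu_kI_k(\cdot,\pi_k)$ for some priors $\pi_k$.

For these priors, take the map $a(y)$ from condition C. Take $g_k=\psi/2$ from Step 1, with $p=p_{\pi_k}$ and $q=p_{\pi_0}$. By condition C and (7), the resulting $z$ lies in $\mathcal Z_0$, and

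$$I_k(z,\pi_k)\le\eta\lambda h^2(\pi_k,\pi_0)+1-h^2(\pi_k,\pi_0)/5\le1 .$$

By Fan's theorem, $\mathcal Z_0$ meets the compact convex set
$$\mathcal Z_1=\{z:I_k(z,P)\le1\text{ for all }k,P\}.$$

So for every $\pi_0$, some $z\in\mathcal Z_1$ has $\sum_kw_kJ_k(z,\pi_0)\le1$. A second application of Fan's theorem, now on $\mathcal Z_1$, gives (8).

*Step 3: the strategy.* Maintain the observable products

$$\Pi_0=\prod_j\big(1+\eta(c_j-v)\big),\qquad\Pi_k=\prod_je^{g_{k,j}(Y_j)}.$$

In each round, normalize $(\Pi_0,\dots,\Pi_K)$ to a probability vector. Round it to a point $w$ of a fixed finite net, within $\ell_1$-distance $1/(2T)$, and use a solution of (8) for this $w$. Only countably many solutions are needed, so the strategy is measurable.

Every $J_k$ lies in $[0,2]$. By (8), the conditional mean of $\sum_k\Pi_k$ therefore grows by a factor of at most $1+1/T$ per round. By Markov's inequality, with probability at least $1-\delta/3$, at time $T$,

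$$\sum_{k=0}^K\Pi_k\le3e(K+1)/\delta\le e^L.\tag{9}$$

Let $n_j^k=\mathbf E_j[s_j^kD_j]$. By (8),
$$\mathbf E_j[e^{-g_{k,j}}]\le1-\eta(n_j^k-\sigma)\le e^{-\eta(n_j^k-\sigma)}.$$
Markov's inequality and a union bound then show that, with probability at least $1-\delta/3$,

$$\eta\sum_j(n_j^k-\sigma)\le\log\Pi_k+L\quad\text{for all }k.$$

By Azuma–Hoeffding, with probability at least $1-\delta/3$,
$$\sum_j(s_j^kD_j-n_j^k)\le M\sqrt{2TL}\quad\text{for all }k.$$

On the intersection of the three events,

$$\sum_js_j^kD_j\le\sigma T+10\lambda'L+M\sqrt{2TL}\le\sigma T+E.$$

Finally, (9) and $\log(1+x)\ge x-x^2$ give
$$\sum_j(c_j-v)\le L/\eta+\eta M^2T\le E.\qquad∎$$

## C Proof of Theorem 2

**Part 1.** For each integer $m\ge1$, choose $\varepsilon_m>0$ with $V_m(\varepsilon_m,1/m)\le V+1/m$. We check that every study satisfies
$$\mathrm C\big(m,\ V+2/m,\ 2/m,\ M/\varepsilon_m\big).$$

Let $\mathcal A'$ be a finite $1/m$-net of $\mathcal A$. Given priors $\pi_0,\dots,\pi_m$, call $k$ *near* if $h^2(\pi_k,\pi_0)\le\varepsilon_m$. Let $a(y)$ be the first cheapest element of $\mathcal A'$ with $d_{\pi_k}(y,a)\le2/m$ for all near $k$. Such an element exists, because some statement has $D_P\le0$.

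Replace each prior that is not near by $\pi_0$ in the definition of $V_m$. This shows that $a(\cdot)$ has expected cost at most $V_m(\varepsilon_m,1/m)+1/m\le V+2/m$.

The excess integral in condition C is at most $2/m$ for near $k$. For the other $k$ it is at most $M\le Mh^2(\pi_k,\pi_0)/\varepsilon_m$. So the condition holds.

Now divide time into epochs, the $n$th of length $n$. Let $m(n)\le n$ tend to infinity so slowly that $1/\varepsilon_{m(n)}=O(\sqrt n)$. In epoch $n$, apply Lemma 1 to the first $m(n)$ rules with $\delta=(n+1)^{-2}$. Then $E=O(\sqrt n\log n)=o(n)$.

By Borel–Cantelli, almost surely the conclusion of the lemma holds in all but finitely many epochs. Summing over epochs proves both limits, since an incomplete epoch contributes only $O(\sqrt T)$.

**Part 2.** Choose $K$ and $\tau$ such that $V_K(\varepsilon,\tau)>v$ for every $\varepsilon>0$. For each $j$, choose a study and priors $\pi_{0,j},\dots,\pi_{K,j}$ that witness this for $\varepsilon_j=2^{-j}/(8K^2)$. Write $c_j^*(y)$ for the infimum in the definition of $V_K$, so that $\int c_j^*\,dP_{\pi_{0,j}}>v$. Use the rules

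$$s_j^k(y,a)=\mathbf 1\{d_{\pi_{k,j}}(y,a)\ge\tau\},\qquad k=1,\dots,K.$$

For $0\le k\le K$, let Nature $k$ announce these studies and draw $P_j\sim\pi_{k,j}$ independently.

Fix $k\ge1$. Under Nature $k$, the conditional mean of $D_j$ given the past, $Y_j$ and $a_j$ is $d_{\pi_{k,j}}(Y_j,a_j)$. This is at least $\tau$ whenever $s_j^k=1$. The strong law for bounded martingale differences, together with conditional validity, shows that the event

$$\mathcal E_k=\Big\{\frac1T\sum_{j\le T}s_j^k\to0\Big\}$$

has probability 1 under Nature $k$.

This event depends only on the public record. The laws of that record under Natures $k$ and 0 differ in total variation by at most $(2\sum_j\varepsilon_j)^{1/2}=1/(2K)$. So under Nature 0, all the $\mathcal E_k$ hold together with probability at least $1/2$.

On that event, $c_j\ge c_j^*(Y_j)$ in all but $o(T)$ of the first $T$ rounds. The strong law for the independent bounded variables $c_j^*(Y_j)$ completes the proof. ∎

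## D Proof of Theorem 3

For $C\ge1$, replace $\pi'$ by $(1-1/C)\pi+\pi'/C$. This divides $\|\gamma_\pi-\gamma_{\pi'}\|_1$ by $C$ and, by convexity, divides $h^2$ by at least $C$. Hence

$$\omega(C\varepsilon)\le C\,\omega(\varepsilon).\tag{10}$$

**Upper bound.** Put $\varepsilon'=\log(17K/\delta)/T$, so that $\varepsilon'\le2\varepsilon$. Given priors, let $a(y)$ be $x_{\pi_0}(y)$ rounded up to a multiple of $M/T$. Its mean under $P_{\pi_0}$ is at most $1+M/T$.

Write $h^2=h^2(\pi_k,\pi_0)$. We have the identity
$$\gamma_{\pi_k}-x_{\pi_0}p_{\pi_k}=(\gamma_{\pi_k}-\gamma_{\pi_0})+x_{\pi_0}(p_{\pi_0}-p_{\pi_k}).$$
Together with (10) and the inequality of arithmetic and geometric means, it gives

$$\int(x_{\pi_k}-a)_+\,dP_{\pi_k}\le\omega(h^2)+M\sqrt2\,h\le\big(\omega(\varepsilon')+M\sqrt{\varepsilon'}\big)\Big(1+\frac{h^2}{\varepsilon'}\Big).$$

So $\mathrm C(K,1+M/T,\sigma,\sigma/\varepsilon')$ holds with $\sigma=\omega(\varepsilon')+M\sqrt{\varepsilon'}$, and $\sigma\ge M/T$. By Lemma 1, with probability at least $1-\delta$,

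$$\mathrm{err}_T\le11\,\omega(\varepsilon')+23M\sqrt{\varepsilon'}\le22\,\omega(\varepsilon)+33M\sqrt\varepsilon .$$

**Lower bound.** Let $b$ be achievable. Fix a study and priors with $h^2(\pi,\pi')\le\varepsilon/8$, and put
$$B=\{\gamma_{\pi'}>\gamma_\pi\},\qquad \ell=\tfrac12\|\gamma_{\pi'}-\gamma_\pi\|_1.$$
Both $\gamma_\pi$ and $\gamma_{\pi'}$ integrate to 1, so $\int_B(\gamma_{\pi'}-\gamma_\pi)=\ell$.

Use the rules $\mathbf 1_B$ and $\mathbf 1_{B^c}$. Let Nature repeat this study, drawing the $P_j$ independently, either all from $\pi$ or all from $\pi'$. Put
$$U=\frac1T\sum_j\mathbf 1_B(Y_j)R_j,\qquad\xi=M\sqrt{\varepsilon/2}.$$

By Hoeffding's inequality and achievability, each of the following holds with probability at least $1-2\delta$:

$$\text{under }\pi':\quad U\ge\int_B\gamma_{\pi'}-\xi-b,$$

$$\text{under }\pi:\quad U\le1+b-\Big(\int_{B^c}\gamma_\pi-\xi-b\Big)=\int_B\gamma_\pi+\xi+2b.$$

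If $\ell>3b+2\xi$, thresholding the observable $U$ distinguishes the two cases with total error at most $4\delta$. But any test has total error at least

$$\tfrac12(1-\varepsilon/8)^{2T}\ge\tfrac12e^{-T\varepsilon/2}=\tfrac12\sqrt\delta>4\delta,$$

because $\delta\le1/100$. Hence $\ell\le3b+2\xi$.

Taking the supremum over studies and priors and using (10) gives $\omega(\varepsilon)/16\le3b+2\xi$. This implies the stated bound. ∎

## E Proof of Proposition 1

Let $\varphi$ be the standard normal density. An equivariant confidence set has $S_\theta(y)=f(y-\theta)$, where $f$ takes the values 0 and $1/\alpha$. With $\gamma=f\varphi$, we have $\|\gamma\|_1=1$, $\gamma_\pi=\pi*\gamma$ and $p_\pi=\pi*\varphi$. Write $\hat\gamma$ for the Fourier transform of $\gamma$.

**A lower bound on $\omega$.** For $\Omega>0$, take the prior densities $\varphi(\theta)(1\pm\sin\Omega\theta)$. Under the prior $\varphi$, the posterior is $N(y/2,1/2)$, so the posterior mean of $\sin\Omega\theta$ is $e^{-\Omega^2/4}\sin(\Omega y/2)$. The two marginals therefore have total variation strictly below $e^{-\Omega^2/4}$.

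The difference of the two priors has a Fourier transform of modulus $1-e^{-2\Omega^2}$ at $\Omega$. An $L^1$ norm dominates every value of the Fourier transform. By continuity of translations in $L^1$, the priors may be approximated by finitely supported ones. We obtain

$$\omega\big(e^{-\Omega^2/4}\big)\ge\big(1-e^{-2\Omega^2}\big)\,|\hat\gamma(\Omega)|.\tag{11}$$

**Part 2.** If $\mathrm{err}_T^*$ decayed polynomially, Theorem 3 and monotonicity of $\omega$ would give $\omega(\varepsilon)=O(\varepsilon^{c'})$ for some $c'>0$. By (11), $|\hat\gamma(\Omega)|=O(e^{-c'\Omega^2/4})$. Then $\gamma$ agrees almost everywhere with an entire function. This is impossible, since $\gamma$ integrates to 1 and vanishes on a set of positive measure.

**Part 1.** For the interval $Y\pm z$, two integrations by parts give

$$\hat\gamma(\Omega)=-\frac{2\varphi(z)\sin\Omega z}{\alpha\Omega}+O(\Omega^{-2}).$$

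Take the smallest $\Omega\ge2\sqrt{\log(1/\varepsilon)}$ with $|\sin\Omega z|=1$. Then (11) gives $\omega(\varepsilon)\ge c/\sqrt{\log(1/\varepsilon)}$ for small $\varepsilon$.

For the reverse inequality, fix a Schwartz function $\kappa$ with integral 1 and $\hat\kappa$ supported in $[-1,1]$. For $\Omega\ge1$, put $\kappa_\Omega(t)=\Omega\kappa(\Omega t)$. Since $\gamma$ has bounded variation,
$$\|\gamma-\gamma*\kappa_\Omega\|_1\le C/\Omega.$$

Also $\kappa_\Omega=\varphi*\psi$, where $\hat\psi(x)=\hat\kappa(x/\Omega)e^{x^2/2}$. By Cauchy–Schwarz and Plancherel,
$$\|\psi\|_1\le C\big(\|\hat\psi\|_2+\|\hat\psi'\|_2\big)\le C'e^{\Omega^2}.$$

Thus $h^2(\pi,\pi')\le\varepsilon$ implies

$$\|\gamma_\pi-\gamma_{\pi'}\|_1\le\frac{2C}\Omega+\|(p_\pi-p_{\pi'})*\psi*\gamma\|_1\le\frac{2C}\Omega+2C'e^{\Omega^2}\sqrt{2\varepsilon}.$$

Taking $\Omega^2=\frac14\log(1/\varepsilon)$ shows that $\omega(\varepsilon)\asymp1/\sqrt{\log(1/\varepsilon)}$. Theorem 3 now gives $\mathrm{err}_T^*\asymp1/\sqrt{\log T}$. ∎
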